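# Removable Online Knapsack with Small Items: A Threshold at Buffer Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items of size at most $u$ arrive one at a time. They may be kept in a buffer of capacity $R\ge1$, and an item that is rejected or removed is lost. When the input ends, a subset of the buffer is packed into a knapsack of capacity 1, with the goal of maximizing the packed size. For every fixed $R$, we determine how fast the best competitive ratio tends to 1 as $u$ tends to 0. If $R<2$, the best deterministic ratio is $1-(2-R)u+o(u)$, and randomization reduces the loss by a factor of at most $e+o(1)$. If $R\ge2$, the best ratio is $1-\Theta(u^2\log(1/u))$, with or without randomization. The algorithms rest on a structure theorem for sets of reals whose subset sums leave a gap.

**Keywords:** Online Algorithms · Knapsack · Competitive analysis · Resource buffer · Subset sums.

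## 1 Introduction

In the online unweighted knapsack problem, items are disclosed one by one and a knapsack has to be filled as completely as possible. Iwama and Taketomi [9] allowed packed items to be removed, and showed that the best deterministic competitive ratio is then $(\sqrt5-1)/2$. Gourvès and Pagourtzis [6] asked what is gained when every item is known to occupy at most a fraction $u$ of the capacity. For small $u$, their bounds show that the best deterministic ratio is $1-u+O(u^2)$. The greedy algorithm already guarantees $1-u$ without removing anything. To first order, one whole item is lost whether or not removal is allowed.

What does it take to lose only a vanishing fraction of an item? Two of the directions proposed in [6] are randomization and buffering. To see what a buffer may have to hold, suppose that $k$ items of size $1/(k+1)$ are followed by $k$ items of size $1/k$. If the input ends here, only the second group fills the knapsack. An algorithm that gives up part of the first group before the second is complete can be punished by one more item of size $1/(k+1)$. This suggests storing two full knapsacks. We prove that two is the exact threshold for arbitrary inputs, and we determine the order of the loss on both sides of it.

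**Setting and contribution.** We combine the size bound of [6] with the buffer model of Han et al. [7]. Each item $o_i$ has a size $|o_i|\in(0,u]$, where $u$ is known. The value of a set $S$ is $v(S)=\sum_{o\in S}|o|$. Starting from $B_0=\emptyset$, an algorithm chooses in round $i$ a set $B_i\subseteq B_{i-1}\cup\{o_i\}$ with $v(B_i)\le R$. The number of items is not known in advance.

The algorithm's gain is the largest value, not exceeding 1, of a subset of the final buffer. It is compared with the largest such value over all subsets of the input, denoted OPT. The case $R=1$ is the problem of [6].

Let $\rho(u,R)\in[0,1]$ be the best competitive ratio of deterministic algorithms. Let $\bar\rho(u,R)\ge\rho(u,R)$ be that of randomized algorithms against an oblivious adversary. As usual, running time is not restricted.

**Theorem 1.** *Fix $R\ge1$ and let $u$ tend to 0.*

*(a) If $R<2$, then*
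$$1-\rho(u,R)=(2-R)u+O\big(u^{3/2}\sqrt{\log(1/u)}\big)\quad\text{and}\quad 1-\bar\rho(u,R)\ge\frac{(2-R)u}{e}-O(u^2).$$

*(b) If $R\ge2$, then both $1-\rho(u,R)$ and $1-\bar\rho(u,R)$ are $\Theta(u^2\log(1/u))$.*

The idea is as follows. As long as no subset nearly fills the knapsack, almost all items behave like slightly perturbed multiples of a common unit. It is then enough to store a knapsack's worth of the items perturbed furthest downwards, another of those perturbed furthest upwards, and a few more. Section 2 proves this. Section 3 derives the algorithms, and Section 4 gives the matching instances. Theorem 1 follows from Theorems 3 and 4 and Propositions 1 and 2.

**Related work.** Without a size bound, Han et al. [7] found optimal deterministic ratios for $R\le3/2$. For large $R$ they proved a loss between $\Omega(1/R)$ and $O(\log R/R)$. For fixed $R$, neither [6] nor [7] gives a loss of $o(u)$.

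Fotakis et al. [5] combine size bounds with recourse, where a limited number of discarded items can be recovered. For $u\le1/k$ and $k\ge3$, they obtain the ratio $(k+1)/(k+2)$ with $\lfloor k/2\rfloor$ recoveries, so their loss is still of order $u$. Their algorithm keeps the smallest and the largest of the nearly maximal items. Our two stored knapsacks play this role for items of arbitrary sizes.

Several tools come from offline algorithms. The shadow defined below is a form of the two-sided approximation of subset sums used by Kellerer et al. [10] and by Bringmann and Nakos [2]. Lemma 1 and the walk in Lemma 2 are standard one-dimensional Steinitz arguments (see [4]). Exchange arguments based on additive combinatorics were developed for integer knapsack in [3, 1, 8]. In particular, Lemma 3 follows the dyadic scheme of He and Xu [8, Theorem 6], whose bound is stated up to polylogarithmic factors. We use a theorem of Scherk [11] to get the single logarithm needed here.

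## 2 Redundant items

In Sections 2 and 3, all sizes are divided by $u$. Items thus have size at most 1, the knapsack has capacity $K=1/u$, and the buffer has capacity $RK$. We write $\#X$ for cardinality and $\log$ for the binary logarithm. An integer $N\ge2$ will be chosen later, and $\epsilon=1/N$.

For $\gamma>0$, the *shadow* of a set $A$ of items is
$$U_\gamma(A)=\bigcup_{X\subseteq A}[v(X),v(X)+\gamma],$$
and $U=U_\epsilon$. For $o\notin A$ we have
$$U(A\cup\{o\})=U(A)\cup(U(A)+|o|).\tag{1}$$
Hence two shadows that agree on $[0,y]$ still agree there after the same item is added to both sets.

A *$\gamma$-ruler* is a set $Z$ such that $U_\gamma(Z)$ contains an interval of length 1. By (1), adding an item $o$ extends any interval of length at least 1 in a shadow by $|o|$ to the right. Therefore:
$$\text{if }K\notin U(A),\text{ then }A\text{ contains no }\epsilon\text{-ruler of value at most }\min\{K,\,v(A)-K\}.\tag{2}$$

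### 2.1 Integer labels

**Lemma 1.** *Let $x_1,\dots,x_n,y_1,\dots,y_m\in(0,b]$, with $n\ge1$ and $\sum x_i\le\sum y_j$. Some nonempty subsequence of the $x_i$ and some subsequence of the $y_j$ have sums that differ by less than $b/n$.*

*Proof.* For $0\le i\le n$, take the shortest prefix of the $y_j$ whose sum is at least $x_1+\dots+x_i$. The excess lies in $[0,b)$. Two of these $n+1$ excesses differ by less than $b/n$. Take the terms between the corresponding prefixes. □

Suppose that items carry *labels* $\ell(o)\in\{1,\dots,q\}$, and put $\ell(X)=\sum_{o\in X}\ell(o)$. A *trade* is a pair $(X,Y)$ of disjoint nonempty sets, of at most $q$ items each, with $\ell(X)=\ell(Y)$. Its *error* is $|v(X)-v(Y)|$. Lemma 1 with $b=n=q$ has two consequences for disjoint sets $X$ and $Y$.

- **(T1)** If both have at least $q$ items, there is a trade $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$.
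- **(T2)** If $\ell(X)=\ell(Y)$, then $(X,Y)$ can be partitioned into trades.

For (T1), take $q$ items from each side and let the $x_i$ be the labels with the smaller sum. For (T2), if one side has more than $q$ items, apply the lemma to $q$ of them and to the other side. This splits the pair in two, and we recurse.

**Lemma 2.** *Let $0<\gamma<1$. Every set $A$ has a subset $E$ with $v(E)\le\frac{60}{\gamma}\log\frac2\gamma$ such that one of the following holds.*

*(i) $E$ is a $\gamma$-ruler.*

*(ii) The items of $A\setminus E$ have labels in $\{1,\dots,q\}$, with $q\le6/\gamma$, for which every trade $(X,Y)$ has error at most $\gamma\min\{1,v(X)\}$.*

*Proof.* **Trying to build a ruler.** Start with $Z=\emptyset$ and $w=\gamma$. While $w<1$, look for disjoint $X,Y\subseteq A\setminus Z$ such that $\delta=v(Y)-v(X)$ satisfies
$$\tfrac{\gamma w}{54}\,v(X\cup Y)<\delta\le w.$$
If they exist, add $X\cup Y$ to $Z$ and add $\delta$ to $w$. Otherwise stop.

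Throughout, $U_\gamma(Z)$ contains an interval of length $w$, because the translates of the previous interval by $v(X)$ and by $v(Y)$ meet. A step adds value less than $\frac{54}{\gamma}\frac\delta w\le\frac{54}{\gamma}\log\frac{w+\delta}{w}$. Since $w$ stays below 2, we get $v(Z)\le\frac{54}\gamma\log\frac2\gamma$.

If $w$ reaches 1, then (i) holds with $E=Z$. Otherwise $\gamma\le w<1$. Cancelling common items shows that, for all $X,Y\subseteq A\setminus Z$,
$$|v(X)-v(Y)|\le w\ \Longrightarrow\ |v(X)-v(Y)|\le\tfrac{\gamma w}{54}\,v(X\cup Y).\tag{3}$$
The bound on the right is at most $w/3$ whenever $\#(X\cup Y)\le18/w$.

**Defining the labels.** For $P\subseteq A\setminus Z$, let $n(P)$ be the largest number of subset sums of $P$ that lie in one closed interval of length 5 and pairwise differ by more than $w$. Then $1\le n(P)\le6/w$. Starting from $P=\emptyset$, add an item to $P$ whenever this increases $n(P)$. At the end, put $q=n(P)$ and $E=Z\cup P$. As $\#P<q\le6/w$, the bound on $v(E)$ holds. Let $t_1<\dots<t_q$ be sums that witness $n(P)$, and let $J$ be their interval.

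Fix $o\notin E$, of size $a$. Write $i\to j$ if $|t_i+a-t_j|\le w$. By (3), this distance is then at most $w/3$, so the relation is one-to-one and increasing. Since $n(P\cup\{o\})=q$, we have two facts.

- If $t_i+a\in J$, then $i\to j$ for some $j$. Otherwise $t_i+a$ could be added to the list $t_1,\dots,t_q$.
- If $t_j-a\in J$, then $i\to j$ for some $i$. Otherwise $t_j$ could be added to the list $t_1+a,\dots,t_q+a$, inside $J+a$.

In particular, the relation is nonempty. Suppose that $i\to j$ and $i'\to j'$ with $i<i'$. The two facts match the indices between $i$ and $i'$ bijectively with those between $j$ and $j'$. Thus $j-i$ is the same for all related pairs, and we call it $\ell(o)$. It is nonnegative because $a>0$. It is not 0, since $a\le w$ would contradict (3) for the sets $\{o\}$ and $\emptyset$.

We have $i\to i+\ell(o)$ for *every* $1\le i\le q-\ell(o)$. Otherwise $t_i$ would be within 1 of the right end of $J$, and the larger number $t_{i+\ell(o)}$ within 1 of its left end. Moreover $2\ell(o)<q$. Indeed, any $t_i$ is at distance at least $5/2$ from one end of $J$, so the relation can be followed twice in that direction.

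**Bounding the errors.** Let $(X,Y)$ be a trade whose largest label is $\kappa$. Walk on the indices, starting at $\kappa$. When the index is at most $\kappa$, move right by the label of an unused item of $X$. Otherwise move left by the label of an unused item of $Y$. The walk stays in $[1,2\kappa]\subseteq[1,q]$. As $\ell(X)=\ell(Y)$, it uses all the items and ends at $\kappa$.

We claim that, when the walk is at $i$ and has used $X'$ and $Y'$,
$$|t_\kappa+v(X')-v(Y')-t_i|\le w/3.$$
A further step raises this bound to at most $2w/3$. But the expression is the difference between the values of two subsets of $P\cup X\cup Y$, a set of at most $3q\le18/w$ items. So (3) restores the bound $w/3$.

At the end, the error $\delta$ of the trade is at most $w/3$. By (3), we get $\delta\le\frac{\gamma w}{54}\cdot2q\le\gamma$. We also get $\delta\le\frac\gamma{54}(2v(X)+\delta)$, whence $\delta\le\gamma v(X)$. □

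### 2.2 Stable sets

Let $V$ be a linearly ordered set of items with labels in $\{1,\dots,q\}$. A subset $S$ is *stable in $V$* if there are no nonempty $X\subseteq S$ and $Y\subseteq V\setminus S$ such that $\ell(X)=\ell(Y)$ and all of $Y$ precedes all of $X$. By (T2), it suffices to check this for trades. The first fact below is immediate, and the second follows from (T1).

- **(S1)** If $S$ is stable in $V$ and $V'\subseteq V$, then $S\cap V'$ is stable in $V'$.
- **(S2)** If a stable set misses at least $q$ items of a prefix, then it has fewer than $q$ items outside that prefix.

The *core* $C(V)$ is the union of all stable sets with fewer than $q$ items.

We use Scherk's theorem [11]. Let $\Gamma,\Gamma'$ be subsets of a finite abelian group that both contain 0, and suppose that $0+0$ is the only representation of 0 in $\Gamma+\Gamma'$. Then $\#(\Gamma+\Gamma')\ge\#\Gamma+\#\Gamma'-1$.

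**Lemma 3.** $\#C(V)\le40q\log(2q)$.

*Proof.* Fix a power of two $p<2q$, and consider the items with labels in $(p/2,p]$. Set aside the first $q+p$ of them, and let $V'$ be the rest. Call a subset of $V'$ *short* if it is stable in $V'$ and has fewer than $p$ items. By (S1), and (S2) with $p$ in place of $q$, every stable set with fewer than $q$ items meets $V'$ in a short set.

The *rank* of an item is its position among the items of $V'$ with the same label. A short set that contains an item also contains all earlier items of $V'$ with that label. In particular, it uses only ranks below $p$. Let $W_s$ be the set of labels whose item of rank $3s$ lies in a short set. We claim that $s\cdot\#W_s<2p$.

Suppose not. Choose $x\in W_s$ whose item of rank $s$ comes last, and a short set $S$ that contains the item of label $x$ and rank $3s$. Call an item *free* if it lies outside $S$, has its label in $W_s$, and has rank at most $s$. There are at least $p\ge x$ free items, and none has label $x$.

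For $1\le i\le s$, let $\Gamma_i\subseteq\mathbb Z/x\mathbb Z$ consist of 0 and the labels of the free items of rank $i$. Distinct labels in $(p/2,p]$ are incongruent modulo $x$, so $\sum_i(\#\Gamma_i-1)\ge x$. If 0 had only the trivial representation in $\Gamma_1+\dots+\Gamma_s$, repeated use of Scherk's theorem would give this sum more than $x$ elements.

Hence some nonempty set $Y$ of at most $s$ free items has $\ell(Y)=jx$ for an integer $j$. Here $j<2s$, because $jx\le sp<2sx$. The items of label $x$ and ranks $s+1,\dots,s+j$ lie in $S$ and follow all of $Y$. This contradicts stability and proves the claim.

For $s=1,2,4,\dots$, the short sets therefore cover fewer than $6p$ items with rank in $[3s,6s)$. At most $\log p$ values of $s$ matter, and at most $2p$ items have rank 1 or 2. So the core has at most $q+3p+6p\log p$ items with labels in $(p/2,p]$. There are at most $2\log(2q)$ values of $p$, and their sum is less than $4q$. The bound follows. □

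### 2.3 Finding an item to remove

To break ties, put $\tau(X)=\sum_{o_i\in X}2^{-i}$. Write $X\prec Y$ if $(v(X),\tau(X))$ is lexicographically smaller than $(v(Y),\tau(Y))$. This is a total order on sets.

A set $M\subseteq A$ is an *anchor of $A$* if $v(M)\le K+1$ and no $X\subseteq A$ satisfies both $X\prec M$ and $v(X)\ge v(M)-\epsilon$. The empty set is an anchor, and we have two further facts.

- **(A1)** If $M$ is an anchor of $A$ and $A'\subseteq A$, then $M\cap A'$ is an anchor of $A'$. Indeed, $M\setminus A'$ could be added to any counterexample.
- **(A2)** If $K\notin U(A)$ and $v(A)>K$, then the $\prec$-least subset of value greater than $K$ is an anchor. Indeed, its value is at most $K+1$, and all sets before it have value below $K-\epsilon$.

The *rate* of a labelled item is $|o|/\ell(o)$. From now on, labelled items are ordered by increasing rate, then by $\tau(\{o\})/\ell(o)$, then arbitrarily. If $(X,Y)$ is a trade and all of $Y$ precedes all of $X$, averaging these keys with the labels as weights gives $Y\prec X$. Consequently:

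- **(S3)** If $M$ is an anchor of a set containing $V$, and all trades in $V$ have error at most $\epsilon$, then $M\cap V$ is stable in $V$.
- **(S4)** Among the subsets of $V$ with a given total label, the $\prec$-least is stable, and the $\prec$-greatest is stable for the reversed order.

Let $0\le H\le K$. An item $o\in B$ is *$H$-redundant* if the following holds for every anchor $M$ of $B$: we have $o\notin M$ and, for every $G\subseteq M$, the shadows $U(B\setminus G)$ and $U(B\setminus(G\cup\{o\}))$ agree on $[0,\min\{H,K-v(G)\}]$.

Taking $G=\emptyset$ shows that removing $o$ leaves the shadow unchanged up to $H$. The other choices of $G$ are needed for small buffers. Put $\Lambda=3000N\log(2N)$.

**Lemma 4.** *Let $0\le H\le K$ be arbitrary. If $B$ contains no $\epsilon$-ruler of value at most $\Lambda$, and $v(B)>K+(1+\epsilon)H+\Lambda$, then $B$ has an $H$-redundant item.*

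*Proof.* Lemma 2 with $\gamma=\epsilon$ gives labels on $V=B\setminus E$, with $q\le6N$. Let $F^-$ be the shortest prefix of $V$ of value at least $K+1+q$. Let $F^+$ be the shortest suffix of value at least $(1+\epsilon)H+2q$. The set $V_0$ between them has value greater than
$$\Lambda-60N\log(2N)-3q-3>120q\log(2q).$$
Put $V_1=V_0\setminus C(V_0)$. By Lemma 3, some $o\in V_1$ lies neither in the core of $V_1$ nor in its core for the reversed order.

Let $M$ be an anchor of $B$. By (S3), $M\cap V$ is stable. It misses at least $q$ items of $F^-$, so it has fewer than $q$ items outside $F^-$. Thus $M\cap V_0\subseteq C(V_0)$ and $M\cap V_1=\emptyset$. In particular $o\notin M$.

Now let $G\subseteq M$, and let $S\subseteq B\setminus G$ satisfy $v(S)\le\min\{H,K-v(G)\}$. Put $S_0=S\cap V$. Let $S^-$ and $S^+$ be the $\prec$-least and $\prec$-greatest subsets of $V\setminus G$ with total label $\ell(S_0)$.

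Since $v(S^-)+v(G)\le K$, the set $S^-$ misses at least $q$ items of $F^-\setminus G$. Splitting $(S_0\setminus S^+,S^+\setminus S_0)$ into trades gives $v(S^+)\le(1+\epsilon)H$. So $S^+$ misses at least $2q$ items of $F^+$, of which fewer than $q$ are in $G$. By (S4) and (S2), both $S^-$ and $S^+$ have fewer than $q$ items in $V_1$. By (S1) and the choice of $o$, neither contains $o$.

Finally, transform $S^-$ into $S^+$ one trade at a time, using (T2). Each step changes the value by at most $\epsilon$. Hence
$$U(S^-\cup S^+)\supseteq[v(S^-),v(S^+)+\epsilon]\supseteq[v(S_0),v(S_0)+\epsilon].$$
Adding $S\setminus S_0$ shows that $U(B\setminus(G\cup\{o\}))$ contains $[v(S),v(S)+\epsilon]$. □

## 3 Lower bounds on the competitive ratio

Algorithm 1 has two parameters, $N$ and $H$. The set $A$ is only a record of the input. The items that remain available are those of $B$.

**Algorithm 1**

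```
1: A ← ∅, B ← ∅
2: while a new item o arrives do
3:    A ← A ∪ {o}, B ← B ∪ {o}
4:    if K ∈ U(A) then
5:       Keep a best subset of B of value at most K
6:       Reject all later items
7:    else
8:       while v(B) > RK do
9:          Remove an H-redundant item from B
10:      end while
11:   end if
12: end while
```

We assume that $K$ is large. If
$$\Lambda\le K\qquad\text{and}\qquad K+(1+\epsilon)H+\Lambda\le RK,\tag{4}$$
then line 9 can always be executed, by (2) and Lemma 4.

When $\mathrm{OPT}<K-1$, all items fit in the knapsack and the algorithm is optimal. An additive loss of at most $\lambda$ therefore gives a competitive ratio of at least $1-\lambda/(K-1)$.

**Lemma 5.** *Consider the end of a round with $K\notin U(A)$. Let $M$ be an anchor of $A$, and let $G\subseteq M$. Then $M\subseteq B$, and $U(A\setminus G)$ and $U(B\setminus G)$ agree on $[0,\min\{H,K-v(G)\}]$.*

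*Proof.* Fix $M$ and $G$, and follow the run from its start, with current sets $A'$ and $B'$. We maintain that $M\cap A'\subseteq B'$, and that $U(A'\setminus G)$ and $U(B'\setminus G)$ agree on the stated interval. Arrivals preserve this by (1). For a removal, apply the definition of redundancy to the anchor $M\cap B'$ and its subset $G\cap B'$. □

### 3.1 Buffers larger than two

This case has a short proof and a stronger form of guarantee.

**Theorem 2.** *For fixed $R>2$ and suitable parameters, Algorithm 1 gains at least $\min\{\mathrm{OPT},K-O(\log K/K)\}$. Hence $\rho(u,R)\ge1-O(u^2\log(1/u))$.*

*Proof.* Put $\theta=\min\{1,R-2\}$, $N=\lfloor\theta K/(6000\log K)\rfloor$ and $H=K$. For large $K$, both $\Lambda$ and $\epsilon K$ are at most $\theta K/2$, so (4) holds. By Lemma 5 and (1), $U(A)$ and $U(B)$ agree on $[0,K]$ until line 5 is executed.

If line 5 is executed, then $K\in U(B)$ and the gain is at least $K-\epsilon$. Otherwise $\mathrm{OPT}+\epsilon<K$. This point lies in $U(A)$, hence in $U(B)$, and the gain is OPT. □

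This proof uses only $M=G=\emptyset$. So, for $R>2$, it is enough to remove any item whose removal leaves $U(B)\cap[0,K]$ unchanged. This set is a union of at most $NK+1$ intervals and can be computed from (1). The guarantee of Theorem 2 is thus attained with a number of arithmetic operations polynomial in $K$ and the number of items.

### 3.2 Buffers smaller than two

**Theorem 3.** *For $1\le R\le2$, we have $\rho(u,R)\ge1-(2-R)u-O\big(u^{3/2}\sqrt{\log(1/u)}\big)$.*

*Proof.* Put $N=\lceil\sqrt{K/\log K}\rceil$ and $H=((R-1)K-\Lambda)/(1+\epsilon)$. If $H<2N$, then $R-1=O(\sqrt{\log K/K})$ and the greedy ratio $1-u$ suffices. Otherwise (4) holds, and we run Algorithm 1. Let
$$\lambda=1-\frac{H-2N}{K}+\epsilon=2-R+O\big(\sqrt{\log K/K}\big).$$

*Claim.* At the end of a round with $K\notin U(A)$, for every $S\subseteq A$ with $v(S)\le K$, some subset of $B$ has value in $[v(S)-\lambda,v(S)]$.

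The claim implies the theorem. If line 5 is never reached, apply it to an optimal solution. Otherwise the current item $o$ belongs to a set of value in $[K-\epsilon,K]$. Apply the claim to the rest of that set in the previous round, and add $o$. In both cases the additive loss is at most $\lambda+\epsilon$.

To prove the claim, we may assume $v(A)>K$. Let $M$ be the anchor from (A2). We extract disjoint pairs $(X_j,Y_j)$ with
$$\emptyset\ne X_j\subseteq S\setminus M,\qquad Y_j\subseteq M\setminus S,\qquad v(X_j)\le N,\qquad \delta_j:=v(X_j)-v(Y_j)\in[0,\epsilon].$$
Continue while the unused part of $S\setminus M$ has value at least $N$. The unused part of $M\setminus S$ is then at least as large, since $v(M)>v(S)$ and the previous $\delta_j$ are nonnegative. So Lemma 1, with $b=1$ and $n=N$, supplies the next pair with $|\delta_j|<\epsilon$. We have $\delta_j\ge0$ because $M$ is an anchor.

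Next, $\sum\delta_j<1$. Indeed, the shadow of the union of the pairs contains $[\sum v(Y_j),\sum v(X_j)]$. If this interval had length at least 1, adding the other items of $M$ would extend it beyond $v(M)$, and it would cover $K$.

Sort the pairs by increasing $\delta_j/v(X_j)$. Starting from $S$, replace $X_j$ by $Y_j$ in this order until the current set $S'$ satisfies $v(S'\setminus M)\le H$. This happens after the last pair at the latest. If any replacement is made, the sets $X_j$ that are not replaced have total value at least $H-2N$. They have the largest ratios, so they account for at least a fraction $(H-2N)/K$ of $\sum\delta_j$. In all cases,
$$0\le v(S)-v(S')\le1-(H-2N)/K.$$

Put $G=S'\cap M$. The point $v(S'\setminus G)$ lies in $U(A\setminus G)$ and is at most $\min\{H,K-v(G)\}$. By Lemma 5, it lies in $U(B\setminus G)$, and $G\subseteq B$. So $B$ has a subset of value in $[v(S')-\epsilon,v(S')]$. □

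### 3.3 A buffer of size exactly two

**Theorem 4.** $\rho(u,2)\ge1-O(u^2\log(1/u))$.

In the last proof, the loss is roughly the missing buffer space multiplied by the spread of the rates. We now show that a larger spread allows finer adjustments, which reduce the space needed.

Let $N$ be the largest power of two not exceeding $K/(c_0\log K)$. Until the final step, hidden constants do not depend on $c_0$. We take $c_0$ so large that each of the finitely many $O(N\log K)$ bounds below is at most $K/1000$.

We use Algorithm 1 with a different choice in line 9, and maintain the following invariant.

- **(I)** Every anchor of $A$ is contained in $B$, and $U(A)$ and $U(B)$ agree on $[0,K/2]$.

Arrivals preserve (I), by (A1) and (1). Consider a moment at which (I) holds, $K\notin U(A)$ and $v(B)>2K$.

**Lemma 6.** *There are $\gamma\in[\epsilon,1/2]$, a set $V\subseteq A$ with $v(A\setminus V)=O(\gamma^{-1}\log K)$, and labels on $V$ with $q\le6/\gamma$, such that:*

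*(a) every trade $(X,Y)$ has error at most $v(X)/2$;*

*(b) for every $\sigma\ge\epsilon$, there is a set $D_\sigma$ of at most $96/\sigma$ items such that all trades in $V\setminus D_\sigma$ have error at most $\sigma$;*

*(c) disjoint trades of total value at most $3K$ have total error $O(\log K)$, and total error $O(\gamma)$ if each has error at most $\epsilon$.*

*Moreover, $\gamma$ does not increase as $A$ grows.*

*Proof.* Let $j\le\log N$ be the largest integer such that $A$ contains a $2^{-j}$-ruler $Z$ with $v(Z)\le120j2^j$. The empty set qualifies for $j=0$, and (2) excludes $j=\log N$. Put $\gamma=2^{-j-1}$ and apply Lemma 2. Case (i) would contradict the choice of $j$. So we get labels on $V=A\setminus(E\cup Z)$, all errors are at most $\gamma$, and (a) holds.

Suppose that some disjoint trades have errors at most $\eta$ and total error at least $2\gamma$. Their $\eta$-shadow contains an interval of length $2\gamma=2^{-j}$. Together with $Z$, they therefore form an $\eta$-ruler.

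Let $\eta=2^{-i}$ with $j<i\le\log N$. There cannot be $4\gamma/\eta$ disjoint trades with errors in $(\eta/2,\eta]$. They would have at most $48/\eta$ items, and with $Z$ they would form an $\eta$-ruler of value at most $120i2^i$. Deleting a maximal family of such trades for each $\eta>\sigma$ proves (b).

The same count shows that the errors above $\epsilon$ contribute $O(\gamma\log N)$ in (c). Split the other trades into $O(1)$ families of value at most $K/2$. Each family has total error below $2\gamma$, since otherwise adding $Z$ would contradict (2). □

Repeated use of (T1), together with (a), gives the following.

- **(P)** Two disjoint subsets of $V$, each of value at least $z$, contain disjoint trades whose sides in the first subset have total value at least $\frac23(z-q)$.

For $\alpha\in\{0.01,0.1\}$, let $r^-_\alpha$ be the largest rate in the shortest prefix of $V$ of value at least $\alpha K$. Let $r^+_\alpha$ be the smallest rate in the shortest such suffix. Put $b_\alpha=1-r^-_\alpha/r^+_\alpha$ and $b=b_{0.1}$.

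The *band* consists of the items with rate in $[r^-_{0.01},r^+_{0.01}]$. It omits value less than $0.01K$ at each end of $V$. An item of the band is *low* if its rate is at most $r^-_{0.1}$, *high* if it is at least $r^+_{0.1}$, and *central* if it lies in $[r^-_{0.1},r^+_{0.1}]$. The items of $A$ that are not central have total value at most $K/4$.

**Lemma 7.** *We have $b=O(\gamma/K)$, and all trades in the band have error at most $\epsilon$. The low items of $B$ have total value at least $0.089K$, and so do the high items of $B$.*

*Proof.* Apply (P) to the suffix and prefix for $\alpha=0.01$, after deleting $D_\epsilon$. The total error obtained is at least $b_{0.01}K/200$. By Lemma 6(c), $b\le b_{0.01}=O(\gamma/K)$. A trade in the band has error at most $qb_{0.01}=O(1/K)$, which is at most $\epsilon$.

The low items form a prefix of the band of value at least $0.09K$. The anchor from (A2) is contained in $B$, and its part in the band is stable. By (S2), it either misses fewer than $q$ low items or has fewer than $q$ other items of the band. Both cases give the bound for low items.

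Next, some $x\in[K/5,K/5+1]$ lies outside $U(A)$. Otherwise, apply Lemma 4 repeatedly, starting from $A$, with $K/5+1$ in place of both $K$ and $H$. Its hypothesis on rulers holds by (2). This would leave an $\epsilon$-ruler of value at most $K$, contrary to (2).

Let $y$ be the largest subset sum of $A$ not exceeding $x$. Then $y\ge K/5-1$, and no subset sum lies in $(y,y+\epsilon]$. By (I), $y+\epsilon\in U(B)$, so some $L\subseteq B$ has value $y$. Its part in the band has value at least $0.17K$.

If $L$ missed $q$ high items and had $q$ items of the band that are not high, a trade would raise its value by an amount in $(0,\epsilon]$. So one of these conditions fails, which gives the bound for high items. □

**The item to remove.** Put $\sigma=\max\{\epsilon,bK/100\}$. Let $m$ be the least power of two that is at least
$$c_1\big(\sigma^{-1}+\gamma^{-1}\log K\big),$$
where $c_1$ is a large constant, chosen before $c_0$. Thus $m\le K/1000$. The labels and these numbers depend only on $A$, and are fixed once per round.

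Let $B^*=(B\cap V)\setminus D_\sigma$, and let $B^\circ$ be its part in the band. Let $F^-$ be the shortest prefix of $B^*$ of value at least $K+1+q$, and $F^+$ the shortest suffix of value at least $K-m/2$. The set $V_0$ between them lies in $B^\circ$. Its value is at least $m/2-O(\sigma^{-1}+\gamma^{-1}\log K)$, which exceeds $120q\log(2q)$ when $c_1$ is large. Define $V_1$ and choose $o\in V_1$ as in Lemma 4. The algorithm removes $o$.

Let $L^-$ and $L^+$ be the shortest prefix and suffix of $B^\circ$ of value at least $K/12$. Then $L^-\subseteq F^-$ and $L^+\subseteq F^+$. By Lemma 7, they consist of low and high items respectively. So (P) gives the following.

- **(F)** Suppose that $\sigma>\epsilon$. Any subsets of $L^-$ and of $L^+$, each of value at least $K/20$, contain disjoint trades whose gains lie in $(0,\epsilon]$ and sum to at least $\sigma$. Here the gain is the value of the high side minus that of the low side.

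**Lemma 8.** *Let $A'$ be $A$ or $B$, and let $M$ be an anchor of $A'$ with at least $q$ items in $B^\circ\setminus L^-$. There are no $X\subseteq M$ and $Y\subseteq A'\setminus M$, of at most $6N$ items each, with $Y\prec X$ and $v(X)-v(Y)\le\sigma$.*

*Proof.* The set $M\cap B^\circ$ is stable in $B^\circ$. By (S2), it misses fewer than $q$ items of $L^-$. Since $v(B^\circ\setminus L^+)>1.8K$, it also has fewer than $q$ items in $L^+$.

Suppose that $X$ and $Y$ exist. Then $\epsilon<v(X)-v(Y)\le\sigma$, because $M$ is an anchor. Replace $X$ by $Y$ in $M$. Then apply trades from (F), between $(L^-\cap M)\setminus X$ and $L^+\setminus(M\cup Y)$, until the value first reaches $v(M)-\epsilon$. It is then still below $v(M)$, a contradiction. □

**Lemma 9.** *Let $M$ be an anchor of $B$, and let $G\subseteq M$ have value at most $K/100$. Then $o\notin M$, and removing $o$ does not change $U(B\setminus G)$ on*
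$$\big[0,\ \min\{K-v(G),\ K-\tfrac34m-v(G\cap F^+)\}\big].$$
*In particular, the removal preserves (I).*

*Proof.* The set $M$ misses at least $q$ items of $F^-$. If it had $q$ items in $V_0$, then (T1) would give a trade in $B^*$ that contradicts Lemma 8. So $M\cap V_0$ has fewer than $q$ items, and it is stable by (S3). Hence $M\cap V_1=\emptyset$.

Let $S\subseteq B\setminus G$ have its value in the stated interval. We must cover $[v(S),v(S)+\epsilon]$ without using $G$ or $o$.

*Case $v(S)\le K/2$.* Define $S_0,S^-,S^+$ as in Lemma 4, with $B^\circ$ in place of $V$. By Lemma 6(a), all three have value at most $3K/4$. Both sets $(F^\pm\cap B^\circ)\setminus G$ have value at least $0.95K$. As in Lemma 4, it follows that $o\notin S^-\cup S^+$. All trades in $B^\circ$ have error at most $\epsilon$, so the rest of that proof applies.

*Case $v(S)>K/2$.* Define $S_0,S^-,S^+$ with $B^*$ in place of $V$. By (T2) and Lemma 6(a,c), their values differ by $O(\log K)$, and so they all exceed $0.48K$. The set $S^-$ misses at least $q$ items of $F^-\setminus G$. The set $S^+$ misses value at least $m/4-O(\log K)\ge q$ in $F^+\setminus G$. Thus $S^-$ has fewer than $q$ items outside $F^-$, and $S^+$ has fewer than $q$ outside $F^+$. As before, neither contains $o$. If $\sigma=\epsilon$, we finish as in Lemma 4.

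Suppose that $\sigma>\epsilon$. Because of its value, $S^-$ has at least $q$ items after $L^-$. By (S2), it misses fewer than $q$ items of $L^-\setminus G$. Likewise, $S^+$ misses fewer than $q$ items of $L^+\setminus G$. So (F) applies to $L^-\cap(S^-\setminus S^+)$ and $L^+\cap(S^+\setminus S^-)$.

Use (T2) to split the rest of $(S^-\setminus S^+,S^+\setminus S^-)$ into trades, each of error at most $\sigma$. Apply these one at a time. At every stage, the trades from (F) sweep an interval of length at least $\sigma$ in steps of at most $\epsilon$. Consecutive intervals meet, so $U(S^-\cup S^+)$ contains $[v(S^-),v(S^+)+\epsilon]$. Adding $S\setminus S_0$ completes the proof. □

*Proof of Theorem 4.* Each round with a removal has a parameter $m$. The first *phase* ends with the last round in which the largest parameter occurs. The next phase ends with the last round in which the largest remaining parameter occurs, and so on. The parameters at the ends of phases are strictly decreasing powers of two, so there are $O(\log K)$ phases.

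Fix a phase, and let $A,m,\sigma,b,\gamma,q$ refer to its last round. Let $\hat A$ consist of the buffer at its start and the items disclosed during it. Let $\hat B$ be the buffer at its end. We claim that
$$U(\hat A)\cap[0,K]\subseteq U(\hat B)+[0,4bm].\tag{5}$$

Let $M$ be the anchor of $A$ from (A2). By (I), $M\subseteq\hat B\subseteq\hat A$. As $v(M)>K$, Lemma 8 applies to $M$ with $A'=A$. Take a point $x$ on the left of (5), and $S\subseteq\hat A$ with $x\in[v(S),v(S)+\epsilon]$. By (I), we may assume $x>K/2$.

While $v(S\cap M)<m$, both $S\setminus M$ and $M\setminus S$ have at least $q$ central items. Take a trade $(X,Y)$ between these items, and replace $X$ by $Y$ in $S$. This does not increase $v(S)$, because the error is at most $\epsilon$ and $M$ is an anchor. It decreases $v(S)$ by at most $bv(X)\le2bv(Y)$. The total decrease $\delta$ is therefore at most $2b(m+q)\le4bm$.

Choose $G\subseteq S\cap M$ with $m\le v(G)\le m+1$. Then
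$$x-\delta-v(G)\in U(\hat A\setminus G)\cap[0,K-v(G)].$$

Consider any removal in the phase, and mark its data with primes. We have $m'\le m$ and $q'\le6/\gamma$. Moreover,
$$v(M\cap F'^+)\le q'+96/\sigma\le m/4.$$
Indeed, if the first inequality failed, $M$ would also miss value greater than $q'+96/\sigma$ in $F'^-$. Then (T1) would give a trade between $M\cap F'^+$ and $F'^-\setminus M$ that avoids $D'_\sigma$. This contradicts Lemma 8.

Apply Lemma 9 to the anchor $M\cap B'$ and its subset $G\cap B'$. It shows that this removal does not change $U(B'\setminus G)$ on $[0,K-v(G)]$. By (1), we conclude that $x-\delta-v(G)\in U(\hat B\setminus G)$. Hence $x-\delta\in U(\hat B)$, which proves (5).

It remains to sum the terms $4bm$. We have $b/\sigma\le100/K$ and $b/\gamma=O(1/K)$, so each term is $O(\log K/K)$. It is $O(1/K)$ if $\sigma^{-1}\ge\gamma^{-1}\log K$. If instead $\sigma^{-1}<\gamma^{-1}\log K$, then $m<4c_1\gamma^{-1}\log K$. Since $\gamma$ never increases, all later parameters then exceed $m/4$, and at most one more phase follows. The sum is thus $\lambda=O(\log K/K)$.

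By (1), inclusions of the form (5) survive the addition of the same item to both sets. So $U(A)\cap[0,K]\subseteq U(B)+[0,\lambda]$ holds when line 5 is reached, or at the end of the input if it is never reached. Apply this to the point $K$ in the first case and to OPT in the second. The additive loss is at most $\lambda+\epsilon=O(\log K/K)$. □

## 4 Upper bounds on the competitive ratio

Let $k=\lceil1/u\rceil$. We choose a convenient capacity in each construction, and scale the buffer accordingly. No item exceeds a fraction $1/k$ of the capacity, and the optimum always fills the knapsack. The *shortfall* of an algorithm is the capacity minus its gain.

The first construction adapts [6, Instance 3].

**Instance 1** *The capacity is $k(k+1)$. Light items have size $k$ and heavy items have size $k+1$. For $j\le k$, the input $I_j$ consists of $k$ light items, then $j$ heavy items, then one light item. The input $I_\infty$ consists of $k$ light items followed by $k$ heavy items.*

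**Proposition 1.** *For $1\le R<2$, Instance 1 gives $1-\rho(u,R)\ge(2-R)u-O(u^2)$ and $1-\bar\rho(u,R)\ge(2-R)u/e-O(u^2)$.*

*Proof.* Put $h=\lfloor(R-1)k\rfloor+2$ and $d=k-h\ge(2-R)k-2$. We may assume $d\ge1$. A buffer that holds $k$ light items holds at most $h-1$ heavy ones.

Let $T$ be the least $j\in\{h,\dots,k\}$ such that a light item is missing after the $j$-th heavy item has been handled. Put $T=\infty$ if there is none. For $j\ge T$, the buffer then holds at most $h+j-T$ of the first $j$ heavy items.

A feasible set either consists of $k+1$ light items or has at most $k$ items. So the shortfall on $I_j$ is at least $d-(j-T)$ when $T\le j$. On $I_\infty$ it is at least $d-\max\{0,k-T\}$. A deterministic algorithm thus has shortfall at least $d$ on $I_T$.

Suppose that a randomized algorithm has expected shortfall at most $\lambda$ on all these inputs. Put $p_j=\Pr[T\le j]$ and $g_j=\mathbb E[\max\{0,j-T\}]$. Then $g_h=0$, $g_{j+1}=g_j+p_j$ and $dp_j-g_j\le\lambda$. It follows that $g_{j+1}+\lambda\le(1+1/d)(g_j+\lambda)$. The input $I_\infty$ now gives
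$$d\le g_k+\lambda\le(1+1/d)^d\lambda\le e\lambda.$$
Dividing by the capacity proves both bounds. □

The second construction stores costs in small perturbations of the sizes, a device also used in [2]. A harmonic sum produces the logarithm.

**Instance 2** *Let $k\ge16$ and $Q=2\lceil12Rk/\ln k\rceil$. The capacity is $kQ+\frac12$. For each integer $j$ with $Q/k\le j\le Q/2$, put $n_j=\lceil Q/j\rceil-1$, so that $Q/(2j)\le n_j<Q/j\le k$.*

*The first part of the input contains, for every such $j$, exactly $n_j$ items of type $j$, each of size*
$$Q-j+\xi(Q^2+j^2).$$
*Here $\xi>0$ is so small that the perturbations $\xi(Q^2+j^2)$ of all these items sum to at most $1/4$.*

*A type $j$ is then drawn with probability proportional to $n_j$. The input ends with $k-n_j$ items of size $Q$, followed by one item of size $jn_j+\frac12-\xi n_j(Q^2+j^2)$.*

**Proposition 2.** *For all $R\ge1$ and $u\le1/16$, Instance 2 gives $1-\bar\rho(u,R)\ge\dfrac{\ln k}{225Rk^2}$.*

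*Proof.* All sizes lie in $(0,Q]$. The items of the drawn type $j$, together with the final items, fill the knapsack exactly. We show that every feasible set with shortfall below $1/4$ contains all items of type $j$.

Such a set contains the last item, since otherwise its value is an integer plus at most $1/4$. The integer parts of its other items must then sum to exactly $kQ-jn_j$. Their perturbations must sum to at most $\xi n_j(Q^2+j^2)$.

As $kQ-jn_j>(k-1)Q$, there are at least $k$ of these other items. At least $n_j$ of them therefore come from the first part. As $n_jj^2<Q^2$, the bound on the perturbations allows at most $n_j$ from the first part. So there are exactly $n_j$, and all items of size $Q$ are used. The $n_j$ types sum to $jn_j$, and their squares sum to at most $j^2n_j$. By strict convexity, they all equal $j$.

The first part has
$$\sum_jn_j\ \ge\ \frac Q2\ln\frac{Q/2}{\lceil Q/k\rceil}\ \ge\ \frac Q2\ln\frac{\min\{Q,k\}}4\ \ge\ \frac Q4\ln k\ \ge\ 6Rk$$
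items, where we used $\min\{Q,k\}\ge4\sqrt k$. Each has size above $Q/2$, so the buffer holds at most $3Rk$ of them. Whatever it holds, an item of the drawn type is missing with probability at least $1/2$.

The expected shortfall is thus at least $1/8$, and this also holds for some fixed $j$. Since $Q\le25Rk/\ln k$, dividing by the capacity gives the bound. □

## 5 Conclusion and directions for future work

For small items and a fixed buffer size, two knapsacks of storage is the exact threshold. With less, every algorithm loses a constant fraction of an item in the worst case. With at least that much, the best possible loss is a fraction $\Theta(u\log(1/u))$ of an item. Neither a larger constant buffer nor randomization changes this order.

Three questions remain. For $R<2$, we have located the randomized coefficient of $u$ only between $(2-R)/e$ and $2-R$. When $R$ grows as $u$ decreases, Theorem 4 and Proposition 2 differ by a factor of order $R$. Finally, we have given an efficient implementation only for $R>2$, and it would be useful to have one for smaller buffers.
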